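\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DB}{\mathcal{D}_B}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}

\title{The Price of Computing Separately: Class-wise Probabilistic Classifiers for Densities Bounded Above and Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class-wise classifier fits one density to each class, using only the data of that class, and combines the fits by the Bayes formula. This looks hopeless when the posterior probabilities are simple but the densities are too irregular to be estimated. We show that it works for every learnable posterior model, provided that the class densities lie between $1/B$ and $B$ with respect to a known probability measure. If the log density ratios belong to a set with $L_2$ entropy $H$, then $H(\epsilon)/\epsilon^4$ samples per class give posterior error of order $\epsilon$, with constants polynomial in $B$. The estimator is built so that all classes make nearly the same error. The exponent 4 cannot be lowered, and the lower bound on the densities cannot be dropped. We then let each class modify an unknown common background through an $s$-smooth function of its own $r$ out of $d$ variables. For two classes and $n^{2s/(4s+r)}\le d\le\exp(n^{r/(4s+r)})$, the best class-wise squared error is $n^{-2s/(4s+r)}$ up to a logarithmic factor. For fixed $d$ and a background with a known modulus of continuity, the usual rate $n^{-2s/(2s+r)}$ is attained. The general estimator is not claimed to be computationally efficient.
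\end{abstract}

\section{Introduction}

In problems with many classes it is convenient to treat the classes one at a time. The fits can run in parallel, a new class can be added without revisiting old data, and each class receives a description of its own. The standard objection is that a density is a much harder object than a posterior probability. Variables that say nothing about the label may have a complicated joint distribution, and a method that looks at one class cannot know that this part will cancel. This objection is the main argument for estimating posteriors or density ratios directly \cite{SSK}.

The classical theory of density-based classifiers, which goes back to Van Ryzin \cite{VR}, bounds the classification error by the errors of the density estimates. Chen and Chang \cite{CC19,CC22} follow this route. They combine the separate computation of \cite{Sug} with the density rodeo \cite{LLW}, so that each class selects its own $r$ variables, and they state an excess risk of order $n^{-2/(4+r)}$. The remaining factor of each density must be uniform, or at least affine in each variable. Class-specific variables relative to a known reference also appear in \cite{Bag}. These arguments give nothing when the densities cannot be estimated.

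It has long been observed that the biases of particular density estimators may be harmless or may cancel \cite{Fri,HK}, and particular generative and discriminative methods have been compared \cite{NJ}. Goldberg \cite{Gol01,Gol06} asked whether treating the classes separately makes learning harder in itself, and gave algorithms for several special concept classes. Long, Servedio and Simon \cite{LSS} constructed a problem that a joint learner solves and that no generative learner can. We know of no general positive result.

In this study we prove one. Our standing assumption is that all class densities lie in $[1/B,B]$ with respect to a known probability measure. No smoothness or independence is required of them. Errors below are root mean square errors of the posterior probabilities, and constants may depend on $B$.

\begin{enumerate}
\item If the log density ratios lie in any set with $L_2$ entropy $H$, a class-wise rule reaches error $O(\epsilon)$ with $H(\epsilon)/\epsilon^4$ samples per class, for any number of classes (Theorem~\ref{thm:general}). The classical bound for joint training is $H(\epsilon)/\epsilon^2$. The additional factor $\epsilon^{-2}$ is necessary for some models (Section~\ref{sec:regions}).
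\item Consequently, any family of two-class problems that some joint rule learns to error $\epsilon$ from $m$ samples per class is learned class-wise to error $O(\epsilon)$ from $m/\epsilon^4$ samples per class (Corollary~\ref{cor:size}). Thus a separation like that of \cite{LSS} cannot occur under our assumption.
\item For class-specific variables over an unknown background, the class-wise error is at most of order $n^{-s/(4s+r)}+(\log d/n)^{1/4}$. The first term is optimal up to a logarithm for two classes and $d\ge n^{2s/(4s+r)}$ (Theorem~\ref{thm:sparse}). For fixed $d$ and a known modulus of continuity of the background, the error improves to $n^{-s/(2s+r)}$, which for $s=2$ is the rate sought in \cite{CC19} (Theorem~\ref{thm:fixed}). The variables of each class are recovered if their effects are large enough and each variable matters to fewer than half of the classes (Corollary~\ref{cor:select}).
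\end{enumerate}

The idea is to give up estimating the densities and to ask only that their errors agree. Theorem~\ref{thm:main} constructs an estimator whose error hardly changes when the density is multiplied by a function with a short description.

The standing assumption is a real restriction. In high dimension it excludes, for instance, a product of many unknown and clearly non-uniform marginals. Section~\ref{sec:overlap} shows that without the lower bound on the densities no polynomial rate is possible in general. Our upper bounds also control the misclassification error, whereas our lower bounds concern the posterior probabilities only.

\section{Methodology}

Let $(\mathcal X,\mu)$ be a known probability space. Densities and unmarked integrals refer to $\mu$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. We write $Pu=\int u\,dP$. Class $y\in\{1,\dots,c\}$ has a known prior probability $p_y>0$ and a positive density $f_y$. We observe independent samples $D_1,\dots,D_c$, each of size $n$. The posterior probabilities are $\eta_y=p_yf_y/\sum_zp_zf_z$, and an estimate $\hat\eta$ has risk
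\[
\risk=\E\int\Big(\sum_y|\hat\eta_y-\eta_y|\Big)^2 .
\]
Fix $B\ge2$, and let $\DB$ be the set of densities with values in $[1/B,B]$. The symbol $C_B$ denotes constants that are at most an absolute power of $B$.

Let $L_n$ be the error probability of the classifier $\arg\max_y\hat\eta_y$ and $L^\star$ the Bayes error. The conditional excess error at $x$ is at most $\sum_y|\hat\eta_y(x)-\eta_y(x)|$. Hence, for densities in $\DB$,
\begin{equation}\label{eq:excess}
L_n-L^\star\le\sqrt{B\risk}.
\end{equation}

\subsection{Class-wise rules}

A rule is \emph{class-wise} if
\begin{equation}\label{eq:rule}
\hat\eta_y=\frac{p_y\hat f_y}{\sum_zp_z\hat f_z},\qquad \hat f_y(x)=T_y(x;D_y,\xi)\in(0,\infty),
\end{equation}
where the $T_y$ are arbitrary measurable maps and $\xi$ is a shared random seed, independent of the data. The functions $\hat f_y$ need not integrate to one. Our lower bounds hold for all such rules. Our upper bounds use no seed and the same map for every class.

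For a set $\F$ of functions, the model $\mathcal P(\F)$ consists of all $(f_1,\dots,f_c)\in\DB^c$ with $\log(f_y/f_z)\in\F$ whenever $y\ne z$. Let $N(\delta)$ be the least number of $L_2(\mu)$ balls of radius $\delta$ that cover $\F$, and put $H(\delta)=\log\{4N(\delta)\}$. For comparison, with two classes joint least squares over a net has risk at most $C_B\{\delta^2+H(\delta)/n\}$; see \cite{Yang} for the entropy theory of joint training.

\subsection{Class-specific variables over an unknown background}

Let $\mu$ be uniform on $[0,1]^d$, and fix $s>0$, $\Lambda>0$ and an integer $1\le r\le d$. The model $\mathcal S$ consists of all $(f_1,\dots,f_c)\in\DB^c$ of the form
\begin{equation}\label{eq:sparse}
f_y(x)=g_y(x_{R_y})\,b(x),\qquad |R_y|\le r,
\end{equation}
where $\log g_y$ has H\"older norm of order $s$ at most $\Lambda$. This norm includes the supremum norm. The sets $R_y$ are unknown. The background $b$ is an unknown positive measurable function of all $d$ variables, shared by the classes. By the entropy bound for H\"older balls \cite{KT}, $\mathcal S\subset\mathcal P(\F)$ for a set $\F$ with
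\begin{equation}\label{eq:entropy}
H(\delta)\le C(\delta^{-r/s}+\log d),\qquad 0<\delta\le1,
\end{equation}
where $C$ depends only on $s,r,\Lambda$.

\subsection{Density estimation with a common error}

A \emph{dictionary} is a countable set $\Psi=-\Psi$ of measurable functions bounded in absolute value by $2\log B$, with lengths $\ell(\psi)=\ell(-\psi)$ such that $\sum_\psi e^{-\ell(\psi)}=1/2$. A \emph{word} is a finite, possibly empty, sequence $w=(\psi_1,\dots,\psi_k)$ from $\Psi$. The weights
\[
\Pi(w)=\tfrac12\exp\{-\ell(\psi_1)-\dots-\ell(\psi_k)\}
\]
form a probability distribution on words. Put
\[
A=4B,\qquad \nu=A^{-2},\qquad [v]=\min\{A,\max\{1/A,v\}\}.
\]
Each word defines a candidate $u_w$ for the \emph{reciprocal} of a density, by
\[
u_\emptyset=1,\qquad u_{w\psi}=[u_we^{-\psi}],
\]
where $w\psi$ is $w$ followed by $\psi$. For a distribution $\rho$ on words let $u_\rho=\sum_w\rho(w)u_w$. Given $\tau>0$ and a finite measure $P$, define
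\begin{equation}\label{eq:J}
J_P(\rho)=Pu_\rho-\nu\int\log u_\rho-(1-\nu)\sum_w\rho(w)\int\log u_w+\tau\,\KL(\rho\|\Pi).
\end{equation}
The first three terms are bounded, convex and continuous in $\rho\in\ell_1$. The last is strictly convex and has compact sublevel sets. So $J_P$ has a unique minimizer $\rho_P$, and we write $u_P=u_{\rho_P}$. When $P=f\mu$ we use the subscript $f$, whether or not $f$ integrates to one.

\begin{algorithm}[h]
\caption{Density estimation in class $y$}\label{alg:density}
\KwData{the sample $D_y$, with empirical measure $P_n$}
\KwIn{$\mu$, $B$, a dictionary and $\tau$, the same for all classes}
\KwOut{$\hat f_y$}
Minimize $J_{P_n}$ over the distributions on words\;
Return $\hat f_y=1/u_{P_n}$\;
\end{algorithm}

The loss $Pu-\int\log u$ is that of Jeon and Lin \cite{JL}. We use it because it changes only by a constant when $P$ is multiplied by $e^\psi$ and $u$ by $e^{-\psi}$. Truncation keeps long words bounded; truncated sums of simple functions play a related role in \cite{TTV}. Mixing the loss of an average with the average loss is the device of $Q$-aggregation \cite{DRZ}. Here the mixing weight $\nu$ is chosen so that truncation always lowers the criterion, and $\tau$ will be of order $(nH)^{-1/2}$ instead of the customary $1/n$.

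\subsection{Feature selection}

For a function $\phi$ on $[0,1]^d$, let $I_j(\phi)=\|\phi-\int_0^1\phi\,dx_j\|$ measure its dependence on variable $j$. This is a seminorm bounded by $\|\phi\|$. In \eqref{eq:sparse} a factor shared by all classes can be moved into $b$, so a variable is specific to a class only in comparison with other classes. Algorithm~\ref{alg:select} makes this comparison after the separate fits are finished.

\begin{algorithm}[h]
\caption{Feature selection in class $y$}\label{alg:select}
\KwIn{$\hat f_1,\dots,\hat f_c$ and a level $\gamma>0$}
\KwOut{$\hat R_y$}
Put $j$ in $\hat R_y$ if $I_j(\log\hat f_y-\log\hat f_z)>\gamma/2$ for more than half of the $z\in\{1,\dots,c\}$\;
\end{algorithm}

\section{Examples}

The two examples of this section show what no class-wise rule can do. They are proved, not simulated. Throughout the section there are two classes with equal priors, and $\kappa$ and $C$ denote positive absolute constants.

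\subsection{A lower bound for class-wise rules}

Fix a class-wise rule. For a positive density $f$, a point $x$ and a seed $\xi$, put
\[
Z_y=\exp\{\ii\log(\hat f_y(x)/f(x))\},\qquad G_y(f)=\E_{D_y\sim f^{\otimes n}}Z_y,
\]
where $\ii^2=-1$. Write $G=G_1$, and let $\langle\cdot\rangle$ denote the average over $x\sim\mu$ and $\xi$.

Suppose that $1/3\le f_1/f_2\le3$, so that $\eta_1\in[1/4,3/4]$. Form $Z_y$ with $f=f_y$. The logit function is 16-Lipschitz on $[1/8,7/8]$, and $|Z_1-Z_2|\le2$ always. Hence $|Z_1-Z_2|\le16|\hat\eta_1-\eta_1|$. As the two samples are independent,
\begin{equation}\label{eq:pair}
\big\langle2-2\operatorname{Re}G_1(f_1)\overline{G_2(f_2)}\big\rangle\le64\,\risk .
\end{equation}
Also, for any positive densities $f$ and $f'$, comparison of the two sample distributions gives
\begin{equation}\label{eq:tv}
\big|f(x)^{\ii}G(f)-f'(x)^{\ii}G(f')\big|\le n\int|f-f'| .
\end{equation}

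The next lemma says that a class-wise estimator must respond to every direction in which the other class might differ, and so collects noise from all of them. The proof adapts the van Trees inequality \cite{GL}; see \cite{DSH} for related bias--variance bounds.

\begin{lemma}\label{lem:lower}
Let $\varphi_{kj}$, $k\le M$, $j\le m$, satisfy $|\varphi_{kj}|\le1/2$, $\int\varphi_{kj}=0$ and $\|\varphi_{kj}\|=\sigma$. Suppose that the functions within each row $k$ have disjoint supports, and that the rows either have disjoint supports or are independent under $\mu$. For $\theta\in[-1,1]^{M\times m}$ let $f_\theta=\prod_{k,j}(1+\theta_{kj}\varphi_{kj})$. If a class-wise rule has risk at most $\bar\risk$ on every pair $(f_\theta,f_{\theta'})$ for which $\theta$ and $\theta'$ differ in at most one row, then
\[
\bar\risk\ge\kappa\min\{m\sigma^2,\;Mm/n\}.
\]
\end{lemma}

\begin{proof}
Each $f_\theta$ is a density. Under $f_\theta$, the scores $\lambda_{kj}=\varphi_{kj}/(1+\theta_{kj}\varphi_{kj})$ are centered and orthogonal, with variances at most $2\sigma^2$. Give the $\theta_{kj}$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Let $\E_k$ integrate over row $k$, and include the average over $\theta$ in $\langle\cdot\rangle$. With $G=G(f_\theta)$, set
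\[
v_k=1-|\E_kG|^2=\E_k(1-|G|^2)+\E_k|G-\E_kG|^2 .
\]
Average \eqref{eq:pair} over pairs whose $k$th rows are independent and whose other rows agree. Since $|\E_kG_2|\le1$, we get $\langle v_k\rangle\le\langle2-2|\E_kG|\rangle\le64\bar\risk$.

Differentiation in $\theta_{kj}$ gives
\[
\partial_{kj}G=-\ii\lambda_{kj}(x)G+\Gamma_{kj},\qquad
\Gamma_{kj}=\E_{D_1}\Big[(Z_1-G)\sum_{X\in D_1}\lambda_{kj}(X)\Big].
\]
By Bessel's inequality, $\sum_{k,j}|\Gamma_{kj}|^2\le2n\sigma^2(1-|G|^2)$. The prior density vanishes at $\pm1$, so integration by parts and Bessel's inequality for the prior scores give $\sum_j|\E_k\partial_{kj}G|^2\le\pi^2v_k$. Therefore
\[
\sum_j|\E_k(\lambda_{kj}(x)G)|^2\le2\pi^2v_k+2\sum_j\E_k|\Gamma_{kj}|^2 .
\]
On the other hand, $\lambda_{kj}$ is $\varphi_{kj}$ times a factor in $[2/3,2]$. Splitting $G$ into $\E_kG$ and $G-\E_kG$ gives
\[
|\E_k(\lambda_{kj}(x)G)|\ge|\varphi_{kj}(x)|\big(\tfrac23-3\sqrt{v_k}\big).
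\]
Because $\sum_j\varphi_{kj}^2\le1/4$, the last two displays imply
$\sum_j\varphi_{kj}(x)^2\le C(v_k+\sum_j\E_k|\Gamma_{kj}|^2)$.
Sum over $k$ and average, using $\langle1-|G|^2\rangle\le\langle v_1\rangle$. The result is $Mm\sigma^2\le C\bar\risk(M+n\sigma^2)$, which proves the lemma.
\end{proof}

\subsection{Example with one informative region}\label{sec:regions}

Let $M\ge2$ and $m\ge\log M$ be integers. Let $\mu$ be uniform on $2Mm$ points, arranged in $M$ rows of $m$ pairs. Let $\varphi_{kj}$ take the values $1/2$ and $-1/2$ on pair $j$ of row $k$, and vanish elsewhere. The pairs of densities in Lemma~\ref{lem:lower} then belong to $\mathcal P(\F)$ with $B=2$, where $\F$ consists of the functions supported on one row and bounded by $\log3$.

For $0<\gamma\le1$ and $\epsilon=\gamma M^{-1/2}$, rounding the $2m$ values in a row shows that
\[
H(\epsilon)\le\log(4M)+2m\log(3/\gamma).
\]
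Here $m\sigma^2=1/(4M)$. So with $n=mM^2$, every class-wise rule has worst-case risk at least $\kappa/M=\kappa\epsilon^2/\gamma^2$. This $n$ is at least $H(\epsilon)/\epsilon^4$ times a positive constant depending only on $\gamma$. Since $\gamma$ is arbitrary, $o(H(\epsilon)/\epsilon^4)$ samples cannot guarantee risk $O(\epsilon^2)$.

\subsection{Example with densities close to zero}\label{sec:overlap}

Let $K=\lceil2\log_2n\rceil$, let $\mu$ be uniform on $\{0,1\}^K$, and let $\F$ consist of the functions of one coordinate that are bounded by one. Then $H(1/n)=O(\log n)$. Let $\bar\risk$ be the worst risk of a class-wise rule over the pairs with log ratio in $\F$ and densities in $[1/(4n^2),4]$. We claim that, for large $n$,
\begin{equation}\label{eq:log}
\bar\risk\ge\kappa(\log n)^{-4}.
\end{equation}
Thus an upper bound on the densities alone gives no polynomial rate. Taking $B=4n^2$ also shows that the constant in Theorem~\ref{thm:general} must grow at least like $B^{1/4-o(1)}$.

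\begin{proof}[Proof of \eqref{eq:log}]
We have $|G_1-G_2|^2\le2-2\operatorname{Re}G_1\overline{G_2}$. For an admissible pair $(f,f')$, apply \eqref{eq:pair} to $(f,f')$, $(f',f')$ and $(f,f)$ to get
\begin{equation}\label{eq:step}
\langle|G(f)-G(f')|\rangle\le16\sqrt{\bar\risk},\qquad\langle|G(f)|\rangle\ge1-32\bar\risk .
\end{equation}
For $\omega:\{0,1\}^k\to\{1,2\}$, $z\in\{0,1\}$ and $t=0,\dots,K$, define the density
\[
f^k_{\omega,z,t}(u)\propto\omega(u_1,\dots,u_k)\,2^{-t\mathbf 1\{u_k\ne z\}} .
\]
The normalizing constant is in $[1/2,2]$, and consecutive values of $t$ give an admissible pair.

Draw $x\sim\mu$ and a uniform $\omega_0\in\{1,2\}$. For $k=1,\dots,K$, let $\omega_k$ agree with $\omega_{k-1}$ where $u_k=x_k$ and take fresh independent uniform values elsewhere. Each $\omega_k$ is then uniformly distributed and independent of $x$. At stage $k$, move through $f^k_{\omega_{k-1},x_k,t}$ as $t$ rises from $0$ to $K$, jump to $f^k_{\omega_k,x_k,K}$, and let $t$ return to $0$. This path leads from the density $1$ to the density $f\propto\omega_K$.

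Summing \eqref{eq:step} over both values of $z$ shows that each change of $t$ moves $G$ by at most $32\sqrt{\bar\risk}$ on average. A jump changes the density by $O(2^{-K})$ in $L_1$, and by a factor $1+O(2^{-K})$ at $x$. By \eqref{eq:tv} it moves $G$ by $O(1/n)$. Hence
\[
\E|G(f)-G(1)|\le64K^2\sqrt{\bar\risk}+O(K/n).
\]
Obtain $f'$ from $f$ by switching the value of $\omega_K$ at $x$. Then $(x,f')$ has the same law as $(x,f)$, so the same bound holds for $f'$. But $\int|f-f'|=O(2^{-K})$ and $f'(x)/f(x)=2^{\pm1}\{1+O(2^{-K})\}$. So \eqref{eq:tv} gives $|G(f)-G(f')|\ge|2^{\ii}-1||G(f)|-O(1/n)$. As $|2^{\ii}-1|>1/2$,
\[
\tfrac12(1-32\bar\risk)\le128K^2\sqrt{\bar\risk}+O(K/n),
\]
and \eqref{eq:log} follows.
\end{proof}

\section{Asymptotic Properties}

The first theorem splits the error of Algorithm~\ref{alg:density} into a small random part and a systematic part $\beta_f$. The systematic part may be large, but it is nearly the same for any two densities whose ratio has a short description.

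\begin{theorem}\label{thm:main}
Fix a dictionary and $\tau>0$. For $f\in\DB$, let $\hat f$ be the output of Algorithm~\ref{alg:density} on $n$ samples from $f$, and let $\beta_f=-\log(fu_f)$.
\begin{enumerate}
\item[(i)] The quantity $\|\log(\hat f/f)-\beta_f\|^2$ has mean at most $A^8/(\tau n)$. For every $t>0$ it is at most $(1+t)A^8/(\tau n)$ with probability at least $1-e^{-t}$.
\item[(ii)] For all $f,f'\in\DB$,
\[
\|\beta_f-\beta_{f'}\|\le2A^6\inf_{\psi\in\Psi}\Big\{\|\log(f'/f)-\psi\|+\sqrt{\tau\ell(\psi)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the formula for $\beta_f$ for every measurable $f$ with values in $[1/B,B]$.

\emph{Step 1: strong convexity.} The function $-\log$ is $A^{-2}$-strongly convex on $(0,A]$. By Pinsker's inequality, $\KL(\cdot\|\Pi)$ is 1-strongly convex for the $\ell_1$ norm $|\cdot|_1$. Hence, for every $\rho$,
\begin{equation}\label{eq:strong}
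J_P(\rho)-J_P(\rho_P)\ge\tfrac12A^{-4}\|u_\rho-u_P\|^2+\tfrac12\tau|\rho-\rho_P|_1^2 .
\end{equation}
Add this inequality at $\rho=\rho_Q$ to the one with $P$ and $Q$ exchanged. For any finite measures $P,Q$ we obtain
\begin{equation}\label{eq:basic}
A^{-4}\|u_Q-u_P\|^2+\tau|\rho_Q-\rho_P|_1^2\le(P-Q)(u_Q-u_P).
\end{equation}
In particular $\|u_f-u_g\|\le A^4\|f-g\|$. The logarithm is $A$-Lipschitz on $[1/A,A]$. So for $f,g$ with values in $[1/B,B]$,
\begin{equation}\label{eq:lip}
\|\beta_f-\beta_g\|\le(1+A^5B)\|\log(f/g)\|\le A^6\|\log(f/g)\| .
\end{equation}

\emph{Step 2: the random error.} Let $P_n$ and $P_n'$ be empirical measures of samples that differ in one point, and put $\Delta u=u_{P_n}-u_{P_n'}$ and $z=|\rho_{P_n}-\rho_{P_n'}|_1$. Then $\sup|\Delta u|\le Az/2$, and \eqref{eq:basic} gives $A^{-4}\|\Delta u\|^2+\tau z^2\le Az/n$. It follows that
\begin{equation}\label{eq:stable}
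\sup|\Delta u|\le\frac{A^2}{2\tau n},\qquad\|\Delta u\|^2\le\frac{A^6}{4\tau n^2}.
\end{equation}
Let $P=f\mu$. We use the stability argument of \cite{BE}. If $P_n'$ replaces the first sample point $X_1$ by an independent copy, then
\[
\E(P-P_n)u_{P_n}=\E\{u_{P_n'}(X_1)-u_{P_n}(X_1)\}\le\frac{A^2}{2\tau n}.
\]
Also $\E(P-P_n)u_P=0$. By \eqref{eq:basic}, $W=\|u_{P_n}-u_f\|$ satisfies $\E W^2\le A^6/(2\tau n)$. The second bound in \eqref{eq:stable} and the bounded differences inequality \cite{McD} give $W\le\E W+A^3\sqrt{t/(8\tau n)}$ with probability at least $1-e^{-t}$. Since $\|\log(\hat f/f)-\beta_f\|=\|\log(u_f/u_{P_n})\|\le AW$, part (i) follows.

\emph{Step 3: truncation lowers the criterion.} Let $\psi\in\Psi$, and suppose that $f$ and $g=fe^\psi$ both take values in $[1/B,B]$. Put $\rho=\rho_f$ and $v_w=u_we^{-\psi}$. At a fixed point $x$ consider
\[
F_g(v)=g\bar v-\nu\log\bar v-(1-\nu)\sum_w\rho(w)\log v_w,\qquad\bar v=\sum_w\rho(w)v_w .
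\]
Then $F_g(v)=F_f(u)+\psi$, where $u=(u_w)$. We claim that
\begin{equation}\label{eq:clip}
F_g([v])\le F_g(v)-\frac1A\sum_w\rho(w)\big|[v_w]-v_w\big| .
\end{equation}
Along the segment $v^t=(1-t)v+t[v]$, the derivative of $F_g$ is
\[
\sum_w\rho(w)([v_w]-v_w)\Big\{g-\frac{\nu}{\bar v^t}-\frac{1-\nu}{v_w^t}\Big\}.
\]
If $\psi(x)\ge0$, truncation can only raise coordinates. A raised coordinate has $v_w^t\le1/A$, so the term in braces is at most $A/4-(1-\nu)A\le-1/A$. If $\psi(x)<0$, truncation can only lower coordinates, and $\bar v^t\ge1/A$. A lowered coordinate has $v^t_w\ge A$, so the term in braces is at least $4/A-\nu A-1/A=2/A$. This proves \eqref{eq:clip}.

\emph{Step 4: moving a solution to another class.} Keep the setting of Step 3, and let $\rho'$ be the law of $w\psi$ when $w\sim\rho$. Then $\KL(\rho'\|\Pi)=\KL(\rho\|\Pi)+\ell(\psi)$ and $u_{w\psi}=[v_w]$. Integrating \eqref{eq:clip} gives
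\[
J_g(\rho')+\frac1A\int|u_{\rho'}-u_fe^{-\psi}|\le J_f(\rho_f)+\int\psi+\tau\ell(\psi).
\]
The same argument applies to $(g,f,-\psi)$ and yields $J_f(\rho_f)\le J_g(\rho_g)-\int\psi+\tau\ell(\psi)$. Together these give
\[
\{J_g(\rho')-J_g(\rho_g)\}+\frac1A\int|u_{\rho'}-u_fe^{-\psi}|\le2\tau\ell(\psi).
\]
Both terms on the left are nonnegative. By \eqref{eq:strong}, the first gives $\|u_{\rho'}-u_g\|^2\le4A^4\tau\ell(\psi)$. Since $e^{|\psi|}\le B^2=A^2/16$, the integrand in the second is at most $A^3/16$, so $\|u_{\rho'}-u_fe^{-\psi}\|^2\le A^4\tau\ell(\psi)/8$. Hence $\|u_g-u_fe^{-\psi}\|\le3A^2\sqrt{\tau\ell(\psi)}$. Both $u_g$ and $u_fe^{-\psi}$ are at least $16A^{-3}$, and therefore
\begin{equation}\label{eq:transport}
\|\beta_f-\beta_g\|=\|\log u_g-\log(u_fe^{-\psi})\|\le A^5\sqrt{\tau\ell(\psi)} .
\end{equation}

\emph{Step 5: approximation.} Let $f,f'\in\DB$ and $\psi\in\Psi$. Let $\tilde f$ be $f'e^{-\psi}$ truncated to $[1/B,B]$, and put $g=\tilde fe^\psi$. Because $|\psi|\le2\log B$, the function $g$ also takes values in $[1/B,B]$. At every point $\log\tilde f$ lies between $\log f$ and $\log f'-\psi$. So $|\log(\tilde f/f)|$ and $|\log(g/f')|$ are both at most $|\log(f'/f)-\psi|$. Apply \eqref{eq:lip} to $(f,\tilde f)$ and $(g,f')$, and apply \eqref{eq:transport} to $(\tilde f,g)$. This proves (ii).
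\end{proof}

\begin{theorem}\label{thm:general}
Let $\F$ be any set of functions, let $H(\delta)<\infty$, and put
\[
\epsilon_n^2=\delta^2+\sqrt{H(\delta)/n}.
\]
There is a choice of dictionary and $\tau$ for which the class-wise rule based on Algorithm~\ref{alg:density} satisfies
\[
\risk\le C_B\epsilon_n^2,\qquad L_n-L^\star\le C_B\epsilon_n
\]
on $\mathcal P(\F)$, for any number of classes and any priors. Moreover, for $0<\alpha<1$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:ratio}
\max_{y,z}\|\log(\hat f_y/\hat f_z)-\log(f_y/f_z)\|^2\le C_B\epsilon_n^2\{1+\log(c/\alpha)\}.
\end{equation}
\end{theorem}

\begin{proof}
Take a smallest $\delta$-net of $\F$ and truncate its elements to $[-2\log B,2\log B]$. This does not increase their distance to any log ratio in the model. Let $\Psi$ consist of these functions and their negatives, with $\ell=\log(2|\Psi|)\le H(\delta)$. Take $\tau=\{nH(\delta)\}^{-1/2}$.

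Put $e_y=\log(\hat f_y/f_y)-\beta_{f_1}$. Theorem~\ref{thm:main} gives $\E\|e_y\|^2\le C_B\epsilon_n^2$. The function in \eqref{eq:ratio} is $e_y-e_z$, so the tail bound with $t=\log(c/\alpha)$ and a union bound prove \eqref{eq:ratio}.

For $0\le t\le1$, let $\eta^t$ be the probability vector with $\eta^t_y\propto p_yf_y^{1-t}\hat f_y^{\,t}$. Then $\eta^t_y\le A^2p_y$. The common factor $\exp(t\beta_{f_1})$ cancels, so also $\eta_y^t\propto\eta_y\exp(te_y)$, and
\[
\frac{d}{dt}\eta^t_y=\eta^t_y\Big(e_y-\sum_z\eta^t_ze_z\Big).
\]
Integration over $t$ gives
\begin{equation}\label{eq:softmax}
\sum_y|\hat\eta_y-\eta_y|\le2A^2\sum_yp_y|e_y| .
\end{equation}
Hence $\risk\le4A^4\sum_yp_y\E\|e_y\|^2$. The bound on $L_n-L^\star$ follows from \eqref{eq:excess}.
\end{proof}

For class-specific variables in high dimension, this general bound is the right answer up to a logarithm.

\begin{theorem}\label{thm:sparse}
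In the model $\mathcal S$ the following hold, with constants $C,\kappa>0$ depending only on $s,r,\Lambda,B$.
\begin{enumerate}
\item[(i)] For all $c,d,n$, some class-wise rule has $\risk\le C\{n^{-2s/(4s+r)}+\sqrt{(\log d)/n}\}$ on $\mathcal S$.
\item[(ii)] For two classes with equal priors, $n\ge C$ and $d\ge n^{2s/(4s+r)}$, every class-wise rule has
\[
\sup_{\mathcal S}\risk\ge\kappa\,(n\log n)^{-2s/(4s+r)} .
\]
\end{enumerate}
In particular, for two classes with equal priors and $n^{2s/(4s+r)}\le d\le\exp(n^{r/(4s+r)})$, the class-wise minimax risk is $n^{-2s/(4s+r)}$ up to a logarithmic factor.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:general} and \eqref{eq:entropy} with $\delta=n^{-s/(4s+r)}$.

For (ii), fix a smooth $\varphi$ with compact support in $(0,1)^r$, integral zero and supremum norm one. For a small constant $0<a_0\le1/4$, set
\[
q=\lceil(n\log n)^{1/(4s+r)}\rceil,\qquad m=q^r,\qquad a=a_0q^{-s},\qquad M=\Big\lfloor\frac{10^{-4}}{a^2\log n}\Big\rfloor .
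\]
Then $M\to\infty$ and $M=o(n^{2s/(4s+r)})$. So for large $n$ there are disjoint sets $U_1,\dots,U_M$ of $r$ variables each. Let
\[
\varphi_{kj}(x)=a\,\varphi(qx_{U_k}-j),\quad j\in\{0,\dots,q-1\}^r,\qquad h_k=1+\sum_j\theta_{kj}\varphi_{kj}.
\]
These functions satisfy the conditions of Lemma~\ref{lem:lower}, with independent rows and $m\sigma^2=a^2\int\varphi^2$. The function $\log h_k$ is a sum of disjointly supported bumps of width $1/q$, whose derivatives of order $l\le s+1$ are $O(aq^l)$. Its H\"older norm is therefore $O(a_0)$, which is at most $\Lambda$ if $a_0$ is small.

If $\theta$ and $\theta'$ differ only in row $k$, then $(f_\theta,f_{\theta'})=(h_kb,h_k'b)$ with $b=\prod_{l\ne k}h_l$. This has the form \eqref{eq:sparse}, but the densities may leave $[1/B,B]$. We correct them on a set that the samples are unlikely to visit.

The terms $\log h_l$ are independent under both $\mu$ and $b\mu$. They are bounded by $2a$, and under either measure their means are at most $a^2$ in absolute value. Hoeffding's inequality shows that $\{|\log b|>1/10\}$ has probability at most $2\exp\{-1/(3200Ma^2)\}\le2n^{-3}$ under both measures. Replace $b$ by one on this set and normalize to obtain a density $\tilde b$. Then $\int|b-\tilde b|=O(n^{-3})$, and $0.8\le\tilde b\le1.2$ for large $n$.

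Since $\tilde b$ does not depend on $x_{U_k}$, the functions $h_k\tilde b$ and $h_k'\tilde b$ are densities. They take values in $[1/2,2]$, so they form a member of $\mathcal S$. This pair has the same posterior as $(f_\theta,f_{\theta'})$, and the laws of the two data sets differ by $O(n^{-2})$ in total variation. The loss is at most 4, so Lemma~\ref{lem:lower} applies with $\bar\risk=\sup_{\mathcal S}\risk+O(n^{-2})$. Both $m\sigma^2$ and $Mm/n$ are of order $q^{-2s}$, which proves (ii).
\end{proof}

The lower bound uses many variables. When $d$ is fixed, an arbitrarily weak modulus of continuity of the background removes the price, and a finite-dimensional convex program is enough.

\begin{theorem}\label{thm:fixed}
Fix $d$ and a modulus of continuity. There is a class-wise rule with
\[
\risk\le Cn^{-2s/(2s+r)},\qquad L_n-L^\star\le Cn^{-s/(2s+r)}
\]
on all members of $\mathcal S$ for which $\log b$ has this modulus. The constant $C$ depends only on $d,s,r,\Lambda,B$ and the modulus.
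\end{theorem}

\begin{proof}
Let $q=\lceil n^{1/(2s+r)}\rceil$. Let $E_j$ denote integration over $x_j$. Let $Q_j$ be the orthogonal projection, in the variable $x_j$, onto the piecewise polynomials of degree at most $\lceil s\rceil$ on $q$ equal intervals. The operator
\[
\sum_{|U|\le r}\ \prod_{j\in U}(Q_j-E_j)\prod_{j\notin U}E_j
\]
is an orthogonal projection. Its norm for the supremum norm is bounded by some $K_0\ge1$ independent of $q$, and its kernel is $O(q^r)$ on the diagonal.

Cut $[0,1]^d$ into a fixed number of congruent cubes, on each of which $\log b$ varies by at most $1/(32K_0^2)$. Let $Q$ act on each cube as a rescaled copy of the projection above, and let $V$ be its range. Then $Q$ has the same two properties. Write $\log b=\phi_0+\zeta$, with $\phi_0$ constant on each cube and $|\zeta|\le1/(32K_0^2)$. On the ball $\{\chi\in V:\sup|\chi|\le1/(8K_0)\}$, the map
\[
\chi\mapsto Q(e^{\zeta-\chi}-1+\chi)
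\]
has Lipschitz constant at most $1/2$ and moves zero by at most half the radius. So it has a fixed point $\chi$. The function $\phi_b=\phi_0+\chi\in V$ is bounded by a constant and satisfies
\begin{equation}\label{eq:balance}
\int v\,(be^{-\phi_b}-1)=0\qquad\text{for all }v\in V .
\end{equation}
By Taylor's theorem there is $\psi_y\in V$ with $\sup|\log g_y-\psi_y|\le Cq^{-s}$. Put $\phi_y=\phi_b+\psi_y$, and choose a constant $K_1$ that bounds $|\phi_y|$ throughout the model.

The estimator is $\hat f_y=\exp(\hat\phi_y)$, where $\hat\phi_y$ minimizes $P_ne^{-\phi}+\int\phi$ over $\phi\in V$ with $\sup|\phi|\le K_1$, and $P_n$ is the empirical measure of $D_y$. Let $P=f_y\mu$. The population criterion $Pe^{-\phi}+\int\phi$ is strongly convex for $\|\cdot\|$ on the feasible set. By \eqref{eq:balance}, its derivative at $\phi_y$ in a direction $v\in V$ is
\[
\int v\,be^{-\phi_b}(1-g_ye^{-\psi_y}),
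\]
which is at most $Cq^{-s}\|v\|$ in absolute value.

Let $W(t)$ be the supremum of $|(P_n-P)(e^{-\phi}-e^{-\phi_y})|$ over feasible $\phi$ with $\|\phi-\phi_y\|\le t$. Symmetrization, the contraction inequality for Rademacher averages \cite[Theorem 4.12]{LT} and the bound on the kernel of $Q$ give $\E W(t)^4\le Ct^4(q^r/n)^2$.

Suppose that $\|\hat\phi_y-\phi_y\|>t$. By convexity, some feasible $\phi$ at distance exactly $t$ from $\phi_y$ has empirical criterion no larger than that of $\phi_y$. If $t$ exceeds a large constant times $q^{-s}$, strong convexity then forces $W(t)\ge t^2/C$. This has probability at most $C(q^r/n)^2t^{-4}$. Integrating the tail gives
\[
\E\|\hat\phi_y-\phi_y\|^2\le C(q^{-2s}+q^r/n)\le Cn^{-2s/(2s+r)} .
\]
The same bound therefore holds for $e_y=\log(\hat f_y/f_y)-(\phi_b-\log b)$. The subtracted function is common to all classes, so \eqref{eq:softmax} holds with another constant, and the theorem follows.
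\end{proof}

We do not know whether the continuity assumption in Theorem~\ref{thm:fixed} can be removed for all $r$. The next result does not use it.

\begin{corollary}\label{cor:select}
In the model $\mathcal S$, suppose that every variable belongs to fewer than $c/2$ of the sets $R_y$, and that $I_j(\log g_y)\ge\gamma$ whenever $j\in R_y$. Let $0<\alpha<1$. There is a constant $C$, depending only on $s,r,\Lambda,B$, such that if
\[
\gamma^2\ge C\{1+\log(c/\alpha)\}\Big\{n^{-2s/(4s+r)}+\sqrt{(\log d)/n}\Big\},
\]
then Algorithms~\ref{alg:density} and~\ref{alg:select}, tuned as in Theorem~\ref{thm:sparse}(i), return $\hat R_y=R_y$ for all $y$ with probability at least $1-\alpha$.
\end{corollary}

\begin{proof}
By \eqref{eq:ratio}, with probability at least $1-\alpha$ every log ratio is estimated with error less than $\gamma/2$. The same is then true of $I_j(\log(f_y/f_z))$ for all $j,y,z$. Fix $j$ and $y$. More than half of the classes $z$ have $j\notin R_z$. For each of them $I_j(\log(f_y/f_z))=I_j(\log g_y)$, which is at least $\gamma$ if $j\in R_y$ and is zero otherwise. So the majority decides correctly.
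\end{proof}

Finally, we express the results as sample sizes. The second part needs no description of the model at all.

\begin{corollary}\label{cor:size}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(i)] If $n\ge H(\epsilon)/\epsilon^4$, some class-wise rule has $\risk\le C_B\epsilon^2$ and $L_n-L^\star\le C_B\epsilon$ on $\mathcal P(\F)$.
\item[(ii)] Let $\mathcal P\subset\DB^2$ be any family of two-class problems with equal priors. Suppose that some rule, class-wise or not, has $\risk\le\epsilon^2$ on $\mathcal P$ with $m\ge1$ samples per class. Then some class-wise rule has $\risk\le C_B\epsilon^2$ on $\mathcal P$ with $n=\lceil m/\epsilon^4\rceil$ samples per class.
\end{enumerate}
In particular, the posterior on such a family $\mathcal P$ can be estimated uniformly consistently by class-wise rules if and only if it can be estimated uniformly consistently at all.
\end{corollary}

\begin{proof}
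Part (i) is Theorem~\ref{thm:general} with $\delta=\epsilon$.

For (ii), measure the distance between posteriors by $2\|\eta_1-\eta_1'\|$, whose square is the loss. Take members of $\mathcal P$ whose posteriors are pairwise more than $4\epsilon$ apart. Under each member, the given rule lands within $2\epsilon$ of its posterior with probability at least $3/4$, by Markov's inequality. These events are disjoint. The data have density at most $B^{2m}$ with respect to $\mu^{\otimes2m}$, so each event has probability at least $\frac34B^{-2m}$ when the data are drawn from $\mu^{\otimes2m}$. There are thus at most $\frac43B^{2m}$ such members.

A maximal collection of them is a $4\epsilon$-net of the posteriors. The logit function is $4B^2$-Lipschitz on the range of $\eta_1$. So the log ratios in $\mathcal P$, together with their negatives, form a set $\F$ with
\[
H(8B^2\epsilon)\le\log\big(\tfrac{32}{3}B^{2m}\big)\le6m\log B .
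\]
Theorem~\ref{thm:general} now gives $\risk\le C_B(\epsilon^2+\sqrt{m/n})\le C_B\epsilon^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bag} Baggenstoss, P.M.: Class-specific feature sets in classification. IEEE Trans. Signal Process. 47, 3428--3432 (1999)
\bibitem{BE} Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. 2, 499--526 (2002)
\bibitem{CC19} Chen, W.-P.N., Chang, Y.-c.I.: Fast multi-class probabilistic classifier by sparse non-parametric density estimation. arXiv:1901.01000 (2019)
\bibitem{CC22} Chen, W.-P.N., Chang, Y.-c.I.: Determination of class-specific variables in nonparametric multiple-class classification. arXiv:2205.03623 (2022)
\bibitem{DRZ} Dai, D., Rigollet, P., Zhang, T.: Deviation optimal learning using greedy $Q$-aggregation. Ann. Statist. 40, 1878--1905 (2012)
\bibitem{DSH} Derumigny, A., Schmidt-Hieber, J.: On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510--1533 (2023)
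\bibitem{Fri} Friedman, J.H.: On bias, variance, 0/1-loss, and the curse-of-dimensionality. Data Min. Knowl. Discov. 1, 55--77 (1997)
\bibitem{GL} Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli 1, 59--79 (1995)
\bibitem{Gol01} Goldberg, P.W.: When can two unsupervised learners achieve PAC separation? In: Proc. COLT (2001)
\bibitem{Gol06} Goldberg, P.W.: Some discriminant-based PAC algorithms. J. Mach. Learn. Res. 7, 283--306 (2006)
\bibitem{HK} Hall, P., Kang, K.-H.: Bandwidth choice for nonparametric classification. Ann. Statist. 33, 284--306 (2005)
\bibitem{JL} Jeon, Y., Lin, Y.: An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. Statist. Sinica 16, 353--374 (2006)
\bibitem{KT} Kolmogorov, A.N., Tikhomirov, V.M.: $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk 14(2), 3--86 (1959)
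\bibitem{LT} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
\bibitem{LLW} Liu, H., Lafferty, J., Wasserman, L.: Sparse nonparametric density estimation in high dimensions using the rodeo. In: Proc. AISTATS (2007)
\bibitem{LSS} Long, P.M., Servedio, R.A., Simon, H.U.: Discriminative learning can succeed where generative learning fails. Inform. Process. Lett. 103, 131--135 (2007)
\bibitem{McD} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148--188. Cambridge University Press (1989)
\bibitem{NJ} Ng, A.Y., Jordan, M.I.: On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. In: Advances in Neural Information Processing Systems 14 (2002)
\bibitem{Sug} Sugiyama, M.: Superfast-trainable multi-class probabilistic classifier by least-squares posterior fitting. IEICE Trans. Inf. Syst. E93-D, 2690--2701 (2010)
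\bibitem{SSK} Sugiyama, M., Suzuki, T., Kanamori, T.: Density Ratio Estimation in Machine Learning. Cambridge University Press (2012)
\bibitem{TTV} Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: Proc. IEEE Conference on Computational Complexity (2009)
\bibitem{VR} Van Ryzin, J.: Bayes risk consistency of classification procedures using density estimation. Sankhy\=a Ser. A 28, 261--270 (1966)
\bibitem{Yang} Yang, Y.: Minimax nonparametric classification, Part I: rates of convergence. IEEE Trans. Inform. Theory 45, 2271--2284 (1999)
\end{thebibliography}

\end{document}
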